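\documentclass[10pt]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\Db}{\overline{D}}
\newcommand{\Mb}{\overline{M}}
\newcommand{\Dh}{\widehat{D}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\Pih}{\widehat{\Pi}}
\newcommand{\Dav}{\widehat{D}_{\mathrm{av}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of spectral recovery in moderately-sparse degree-corrected stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}
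\maketitle

\begin{abstract}
\noindent
Gulikers, Lelarge and Massouli\'e proved that spectral clustering on a degree-normalized adjacency matrix finds the communities of a degree-corrected stochastic block model, up to $o(n)$ vertices, when the degrees are at least logarithmic. We give a short self-contained proof, for the same algorithm and under slightly weaker hypotheses. The deep ingredient of the original proof is the Feige--Ofek bound on the norm of a sparse random matrix. We prove the form of it that is needed in half a page, by attaching random phases to the entries and encoding each contributing closed walk by a perfect matching.
\end{abstract}

\section{Introduction}

Community detection is the task of inferring a hidden partition of the vertices of a network from its edges. Its standard test case is the stochastic block model \cite{HLL}. The degree-corrected version of that model (DC-SBM), due to Karrer and Newman \cite{KN}, gives each vertex a weight, so that members of one community may have very different degrees.

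Gulikers, Lelarge and Massouli\'e \cite{GLM} cancel the weights by dividing each entry of the adjacency matrix by the degrees of its two endpoints. Their main theorem says that clustering the leading eigenvectors of the resulting matrix $\Hh$ misplaces only $o(n)$ of the $n$ vertices. The smallest degree may be of order $\log n$, the block matrix may be singular, and the number of communities need not be known.

Their proof has two hard parts. One is a bound, with no logarithmic loss, on the norm of a sparse matrix with independent entries. It is imported from \cite{FO,TM}. The other is the dependence between the entries of $\Hh$, which comes from the observed degrees.

We reprove the theorem with both parts included. Our main contribution is the proof of the norm bound, Lemma~\ref{lem:norm}. Once the entries carry random phases, the trace method sees only walks whose steps can be paired with reverse steps. Label each step by the vertex it leaves and by its rank among the departures from that vertex. Then the pairing and the starting point determine the walk, and it only remains to count pairings.

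For the dependence we follow Le, Levina and Vershynin \cite{LLV} and treat the observed degrees as a diagonal rescaling, which has to be near the identity only in mean square. This covers the two degree regimes of \cite{GLM} at once. Beyond elementary linear algebra and counting, the whole proof uses only the inequalities of Markov, Jensen and Weyl.

Sections 2 and 3 give the model, the algorithm and the theorem. Section 4 compares the proof with earlier ones and names the sources of its ideas. Section 5 deduces the theorem from two lemmas. Section 6 proves two general facts about matrices, from which Section 7 derives those lemmas. Section 8 raises a question.

\section{Model and notations}

Fix an integer $K\ge1$, positive numbers $\alpha_1,\dots,\alpha_K$ with sum one, and a symmetric $K\times K$ matrix $B$ with non-negative entries. Every $u\in V=\{1,\dots,n\}$ has a community $\sigma_u\in\{1,\dots,K\}$ and a weight $D_u>0$, both of which may depend on $n$. Community $i$ has $\alpha_in$ members. We write $D_1$ for the least weight, $\Db$ for the mean weight, and $\Db_i$ for the mean weight in community $i$. Put
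\[
p_{uv}=\frac{D_uD_v}{n\Db}B_{\sigma_u\sigma_v},\qquad
m_i=\frac1{n\Db}\sum_{v\in V}D_vB_{i\sigma_v},\qquad
\mu_u=\sum_{v\in V}p_{uv}=D_um_{\sigma_u}.
\]
Distinct vertices $u,v$ are joined with probability $p_{uv}$, independently over pairs, and there are no loops. Let $A$ be the adjacency matrix, $\Dh_u$ the degree of $u$, and $\Dav$ the mean degree. Thus $\E\Dh_u=\mu_u-p_{uu}$. The hypotheses are:
\begin{itemize}
\item[(A1)] $p_{uv}\le1$ for all $u,v$.
\item[(A2)] $\Db_i/\Db\to d_i>0$ for each $i$. Consequently $m_i\to\Mb_i:=\sum_jB_{ij}\alpha_jd_j$.
\item[(A3)] The $\Mb_i$ are positive, and the $K$ rows of the matrix $(B_{ij}/\Mb_i)_{i,j}$ are distinct.
\item[(A4)] $D_1^2/\Db=\Omega(\log n)$.
\item[(A5)] $\liminf_{n\to\infty}\,\min_u\mu_u/\log n>1$.
\end{itemize}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_u$ for the standard basis vectors. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. The notation $\xi_n=\OP(a_n)$ means that $\xi_n/a_n$ is bounded in probability. By Markov's inequality, this holds if $\E|\xi_n|=O(a_n)$.

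\section{Main Results}

Let $\Hh_{uv}=1/(\Dh_u\Dh_v)$ when $u$ and $v$ are adjacent, and $\Hh_{uv}=0$ otherwise. Let $f=f(n)>0$ satisfy
\begin{equation}\label{eq:f}
f\to0\qquad\text{and}\qquad f\sqrt{\log n}\to\infty .
\end{equation}
We allow $f$ to depend on the observed graph, and the limits are then in probability. The algorithm of \cite{GLM} is as follows.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Count the eigenvalues of $\Hh$ whose modulus exceeds $f/\Dav$, and call the result $\widehat L$.
\item Take orthonormal eigenvectors $\widehat x_1,\dots,\widehat x_{\widehat L}$ for these eigenvalues. Set
\[
\widehat z_u=(\widehat x_1(u),\dots,\widehat x_{\widehat L}(u)),\qquad
\delta(u,v)=\sqrt n\,\|\widehat z_u-\widehat z_v\|.
\]
\item Draw $\tau=\lceil f^{-1/3}\rceil$ independent uniform pairs of vertices. Let $\epsilon$ be the least of their $\delta$-distances that exceeds $f^{2/3}$, with $\epsilon=\infty$ if there is none. Call a remaining vertex $w$ \emph{eligible} if more than $f^{1/3}n$ remaining vertices lie within distance $\epsilon/8$ of it. While there is an eligible vertex, choose any such $w$, output the remaining vertices within distance $\epsilon/4$ of $w$ as a cluster, and delete them.
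\end{enumerate}

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A5)} and \eqref{eq:f}. With high probability, Algorithm~1 outputs exactly $K$ clusters, and they can be numbered so that all but at most $4f^{2/3}n$ vertices $u$ belong to cluster $\sigma_u$. In particular, the fraction of vertices that are misclassified or unassigned tends to zero in probability.
\end{theorem}

\begin{remark}
This contains the main theorem of \cite{GLM}, their Theorem 3.1. Conditions (A1)--(A4) are theirs; positivity of $\Mb_i$ is implicit in their dividing by it. In place of (A5) they assume one of the following:
\begin{itemize}
\item $D_1/\log n\to\infty$;
\item $D_1\ge C_{B,\mathbf M}\log n$, and $D_n^2=o(n^c)$ for some $c<1/2$, where $D_n$ is the largest weight.
\end{itemize}
The constant $C_{B,\mathbf M}$ is chosen in the proof of their Lemma 5.5 to make every expected degree exceed $\frac{52}3\log n$. So (A5) holds in both cases. Here any constant above $1/\min_i\Mb_i$ will do, and the condition on $D_n$ is not needed. In both regimes, every $f$ admitted in \cite{GLM} satisfies \eqref{eq:f}. In Step 3 we have spelled out the sampling law, the empty minimum and the stopping rule.
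\end{remark}

\section{Discussion}

\subsection{The original proof}

The argument in \cite{GLM} passes through eight intermediate lemmas. The independent part of the noise is reduced, by a coupling, to a lemma of Tomozei and Massouli\'e \cite{TM} that rests on the work of Feige and Ofek \cite{FO}. The observed degrees are then compared with their means entry by entry. At degree $\log n$ this comparison is not uniformly accurate, so a separate argument bounds the number of bad neighbours of each vertex, which in turn requires bounding the number of edges inside each neighbourhood. Finally, eigenvectors are matched one at a time.

We keep the plan of approximating $\Hh$ by a block matrix, and our analysis of Step 3 fills out the one in \cite{GLM}. The coupling, the imported norm bound, the two regimes, the study of neighbourhoods and the matching of eigenvectors all disappear.

\subsection{Norms of sparse random matrices}

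We know of no later proof of this particular theorem. The shortest one we can assemble from the literature combines a sharp norm bound with the rescaling argument used for Laplacians in \cite[Section 4]{LLV} and the Davis--Kahan theorem \cite{DK}. We use the last two ideas as well, and prove the cases we need. Most of the cost of that route lies in the norm bound.

What is required is $\|X-\E X\|=\OP(\sqrt k)$ for independent entries in $[0,1]$ with means at most $k/n$, where $k$ is of order $\log n$. The matrix Bernstein inequality gives only $\OP(k)$, which is the size of the signal. The survey \cite{LLVsurvey} describes several ways to the right order:
\begin{itemize}
\item The Kahn--Szemer\'edi method uses a net, a division into light and heavy pairs, and a discrepancy estimate. See \cite{FO,LR}, and \cite{ZZ} for a recent version.
\item Hajek, Wu and Xu \cite{HWX} symmetrize and then apply Seginer's theorem \cite{Seg}, which is proved by a longer enumeration of closed walks.
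\item Le, Levina and Vershynin \cite{LLV} decompose the graph by iterated Grothendieck--Pietsch factorization.
\item Bandeira and van Handel \cite{BvH} sort closed walks by shape and compare trace moments with those of a smaller Gaussian matrix. They bound the latter by Slepian's lemma and Gaussian concentration.
\end{itemize}
The last proof is the shortest we know and the closest to ours. We share with it the symmetrization, the trace expansion, and the gain of one variance factor for each new vertex. One injection then replaces the shapes, the comparison matrix and both Gaussian theorems. The statement of Lemma~\ref{lem:norm} is not new, and the works above give more than it does, such as tail bounds or sharp constants.

\subsection{Counting closed walks}

Describing an Eulerian tour by the order of the exits from each vertex is the idea behind the BEST theorem \cite{AB}. Lass \cite{Lass} and Bernardi \cite{Ber} apply it to tours that cross every edge once in each direction, in their proofs of the Harer--Zagier formula \cite{HZ}. Our encoding is the easy, injective half of that correspondence. Bordenave, Caputo, Chafa\"i and Tikhomirov \cite[Lemmas 2.2 and 2.3]{BCCT} count closed walks in a random matrix problem through degree sequences and matchings, with a separate factor for the order of the exits. In our count a single matching records both the graph and that order. We have not found this encoding combined with random phases to prove the sparse norm bound.

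\section{Outline of proof of main theorem}

The hypotheses of Theorem~\ref{thm:main} are in force here and in Section 7, and $n$ is large. Define the block matrix
\[
P_{uv}=\frac{\Db\,p_{uv}}{\mu_u\mu_v}=\frac1n\,\frac{B_{\sigma_u\sigma_v}}{m_{\sigma_u}m_{\sigma_v}} .
\]
We use $m_i$ and not its limit, because (A2) supplies no rate of convergence.

\begin{lemma}\label{lem:conc}
$\|\Db\Hh-P\|=\OP(1/\sqrt{\log n})$.
\end{lemma}

Let $\Pih$ be the orthogonal projection onto the span of $\widehat x_1,\dots,\widehat x_{\widehat L}$, and put
\[
y_u=\sqrt n\,\Pih e_u=\sqrt n\sum_l\widehat x_l(u)\,\widehat x_l .
\]
Then $\delta(u,v)=\|y_u-y_v\|$, whichever eigenvectors were chosen.

\begin{lemma}\label{lem:centres}
There are deterministic $t_1,\dots,t_K\in\mathbb R^n$ such that $\|t_i-t_j\|=\Omega(1)$ for $i\ne j$, and
\[
\frac1n\sum_u\|y_u-t_{\sigma_u}\|^2=\OP(1/\log n).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
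Put $r=f^{2/3}$, and call $u$ \emph{typical} if $\|y_u-t_{\sigma_u}\|\le r/2$. By \eqref{eq:f}, the average in Lemma~\ref{lem:centres} is w.h.p.\ at most $f^2=r^3$. Then at most $4rn$ vertices are atypical. Given such a graph, Step 3 draws an atypical vertex with probability at most $8\tau r\to0$. So w.h.p.\ all the vertices drawn are typical.

Typical vertices of one community are within distance $r$ of each other. If $K=1$, it follows that $\epsilon=\infty$ and the only cluster is $V$. Let $K\ge2$, and put $\gamma=\min_{i\ne j}\|t_i-t_j\|$ and $\alpha=\min_i\alpha_i$. Since $f\to0$, w.h.p.
\begin{equation}\label{eq:small}
9r\le\gamma\qquad\text{and}\qquad 4r<f^{1/3}<\alpha-4r .
\end{equation}
Typical vertices of different communities are at distance at least $\gamma-r$. With conditional probability at least $1-(1-\alpha^2)^\tau\to1$, one of the pairs drawn joins two communities that attain $\gamma$. Hence w.h.p.\ $|\epsilon-\gamma|\le r$, which together with \eqref{eq:small} gives
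\begin{equation}\label{eq:eps}
r\le\epsilon/8\qquad\text{and}\qquad 3\epsilon/8<\gamma-r .
\end{equation}

The rest is deterministic. An eligible vertex $w$ has more than $4rn$ remaining vertices within distance $\epsilon/8$, so one of them, say $v$, is typical. By \eqref{eq:eps}, the ball of radius $\epsilon/4$ about $w$ contains every typical vertex of community $\sigma_v$, and no other typical vertex. Each round therefore deletes the typical vertices of exactly one community. As long as a community has not been treated, its typical vertices are eligible, because there are more than $f^{1/3}n$ of them and $r\le\epsilon/8$. After $K$ rounds at most $4rn$ vertices remain, and none is eligible. So there are $K$ clusters, and every typical vertex is in the right one.
\end{proof}

\section{Algebraic Preliminaries}

\begin{lemma}\label{lem:norm}
Let $k\ge\log n$ be a positive integer. Let $X$ be a symmetric $n\times n$ random matrix with zero diagonal. Suppose that the entries $X_{uv}$, $u<v$, are independent, lie in $[0,1]$, and have means at most $k/n$. Then
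\[
\E\|X-\E X\|\le15\sqrt k .
\]
\end{lemma}

\begin{proof}
\emph{Random phases.} Take a copy $X'$ of $X$ and angles $\phi_{uv}$ uniform on $[-\pi/2,\pi/2]$, all independent. Let $Y$ be the Hermitian matrix with zero diagonal and
\[
Y_{uv}=(X_{uv}-X'_{uv})\,e^{\mathrm i\phi_{uv}}\qquad(u<v).
\]
Then $\E[Y\mid X]=\frac2\pi(X-\E X)$, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\|X-\E X\|\le\frac\pi2\,\E\|Y\|\le\frac\pi2\bigl(\E\tr Y^{2k}\bigr)^{1/(2k)} .
\end{equation}
For $u<v$ and integers $a,b\ge0$,
\[
\E\bigl[Y_{uv}^aY_{vu}^b\bigr]=\E\bigl[(X_{uv}-X'_{uv})^{a+b}\bigr]\;\E\bigl[e^{\mathrm i(a-b)\phi_{uv}}\bigr].
\]
The first factor vanishes if $a-b$ is odd, and the second if $a-b$ is even and non-zero. If $a=b\ge1$, the product lies between $0$ and $\E|X_{uv}-X'_{uv}|\le\min(1,2k/n)$.

Expand $\E\tr Y^{2k}$ as a sum over closed walks of length $2k$ in the complete graph. By the above, a walk contributes only if it is \emph{balanced}: for all $u,v$ it has as many steps $u\to v$ as steps $v\to u$. A balanced walk with $j+1$ distinct vertices uses at least $j$ distinct edges, so it contributes at most $(2k/n)^j$.

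\smallskip
\emph{Encoding a balanced walk.} Give the label $(u,a)$ to the step that leaves $u$ for the $a$-th time. Pair off the $2k$ steps so that each step $u\to v$ is paired with a step $v\to u$. Record
\begin{itemize}
\item[(i)] the starting vertex and the set of the $j$ other vertices visited;
\item[(ii)] the number of departures from each of these $j+1$ vertices, which fixes the set of labels;
\item[(iii)] the pairing, as a perfect matching of the $2k$ labels.
\end{itemize}
\emph{The record determines the walk.} Indeed, when the walk is about to leave $u$ for the $a$-th time, look up the partner $(v,b)$ of $(u,a)$. The next vertex must be $v$.

There are at most $n\cdot n^j/j!$ choices for (i). There are at most $4^k$ for (ii), which is a composition of $2k$. For (iii) there are $1\cdot3\cdots(2k-1)\le k^k$, as these $k$ factors have mean $k$. Therefore
\[
\E\tr Y^{2k}\le\sum_{j\ge0}n\,\frac{n^j}{j!}\,4^kk^k\Bigl(\frac{2k}n\Bigr)^j=n\,(4k)^ke^{2k}\le(4e^3k)^k .
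\]
Insert this in \eqref{eq:jensen}, and note that $\pi e^{3/2}<15$.
\end{proof}

The next lemma is a special case of the Davis--Kahan theorem \cite{DK}. Its proof uses Weyl's inequality \cite{HJ}: the $l$-th largest eigenvalues of two real symmetric matrices $G$ and $P$ differ by at most $\|G-P\|$.

\begin{lemma}\label{lem:proj}
Let $G$ and $P$ be real symmetric $n\times n$ matrices. Suppose that $P$ has rank $L$, that its non-zero eigenvalues have modulus at least $\lambda$, and that $\|G-P\|\le\theta<\lambda/2$. Let $\Pi$ be the orthogonal projection onto the range of $P$. Let $\Pih$ be the orthogonal projection onto the span of the eigenvectors of $G$ whose eigenvalues exceed $\theta$ in modulus. Then $\Pih$ has rank $L$, and
\[
\|\Pih-\Pi\|_F^2\le8L\,\|G-P\|^2/\lambda^2 .
\]
\end{lemma}

\begin{proof}
By Weyl's inequality, $G$ has $L$ eigenvalues $\nu_1,\dots,\nu_L$ of modulus above $\lambda/2$, and the others have modulus at most $\theta$. Let $x_1,\dots,x_L$ be orthonormal eigenvectors for the former. Since $(I-\Pi)P=0$, we have $\nu_l(I-\Pi)x_l=(I-\Pi)(G-P)x_l$. So $\|(I-\Pi)x_l\|\le2\|G-P\|/\lambda$. The claim follows from
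\[
\|\Pih-\Pi\|_F^2=2L-2\tr(\Pi\Pih)=2\sum_{l=1}^L\|(I-\Pi)x_l\|^2. \qedhere
\]
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Put $H_{uv}=\Db A_{uv}/(\mu_u\mu_v)$. By (A2)--(A4) there is a constant $C$ such that
\[
0\le P_{uv}\le C/n\qquad\text{and}\qquad0\le H_{uv}\le C/\log n .
\]
The matrix $\E H$ is $P$ with its diagonal set to zero, so $\|\E H-P\|\le C/n$. Lemma~\ref{lem:norm} applies to $X=(\log n)H/C$ with $k=\lceil\log n\rceil$. It gives
\begin{equation}\label{eq:HP}
\|H-P\|=\OP(1/\sqrt{\log n}).
\end{equation}

The degree $\Dh_u$ is a sum of independent Bernoulli variables, with mean $\mu_u-p_{uu}$ and $p_{uu}\le1$. Hence $\E(\Dh_u-\mu_u)^2\le\mu_u-p_{uu}+p_{uu}^2\le\mu_u$. Moreover, for $0<s<1$ we have $\E s^{\Dh_u}\le\exp(-(1-s)\E\Dh_u)$, and so
\[
\P(\Dh_u\le s\mu_u)\le s^{-s\mu_u}\,\E s^{\Dh_u}\le\exp\bigl(1-(1-s+s\log s)\mu_u\bigr).
\]
As $s\to0$, the coefficient $1-s+s\log s$ tends to $1$. By (A5) we can therefore fix $s$ so that this bound is $o(1/n)$, uniformly in $u$. Then w.h.p.\ $\Dh_u>s\mu_u$ for every $u$.

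On this event the matrix $R=\diag(\mu_u/\Dh_u)$ has norm at most $1/s$, and $\Db\Hh=RHR$. Thus
\begin{equation}\label{eq:split}
\Db\Hh-P=R(H-P)R+(R-I)PR+P(R-I).
\end{equation}
The first term is controlled by \eqref{eq:HP}. For the other two, the bound $P_{uv}\le C/n$ gives
\[
\|P(R-I)\|^2=\|(R-I)P\|^2\le\|(R-I)P\|_F^2\le\frac{C^2}{s^2n}\sum_u\frac{(\Dh_u-\mu_u)^2}{\mu_u^2}.
\]
The last expression has unconditional mean at most $C^2/(s^2\min_u\mu_u)=O(1/\log n)$. So all three terms in \eqref{eq:split} have norm $\OP(1/\sqrt{\log n})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:centres}]
Write $P=UNU^T$, where the columns of $U$ are the indicator vectors of the communities scaled to unit length, and $N_{ij}=\sqrt{\alpha_i\alpha_j}\,B_{ij}/(m_im_j)$. The non-zero eigenvalues of $P$ are those of $N$. The $K\times K$ matrix $N$ converges, and both $N$ and its limit have rank $L:=\rank B$. Hence $\|P\|=O(1)$, and the $L$ non-zero eigenvalues of $P$ have modulus at least some constant $\lambda>0$.

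Let $\Pi$ be the orthogonal projection onto the range of $P$. If $\sigma_u=\sigma_v$, then $e_u-e_v\in\ker P=\ker\Pi$. So we may define $t_{\sigma_u}=\sqrt n\,\Pi e_u$. Since $Pt_{\sigma_u}=\sqrt n\,Pe_u$,
\[
\|P\|^2\,\|t_i-t_j\|^2\ge\|P(t_i-t_j)\|^2=\sum_{l=1}^K\frac{\alpha_l}{m_l^2}\Bigl(\frac{B_{il}}{m_i}-\frac{B_{jl}}{m_j}\Bigr)^2 .
\]
For $i\ne j$ the right side has a positive limit by (A3). This proves the separation.

The number of edges, $n\Dav/2$, has mean $\Theta(n\Db)\to\infty$ and variance at most its mean. So w.h.p.\ $\Dav/\Db$ lies between two positive constants. Step 1 keeps the eigenvalues of $G=\Db\Hh$ whose modulus exceeds $\theta=f\Db/\Dav$. By \eqref{eq:f} and Lemma~\ref{lem:conc}, w.h.p.\ $\|G-P\|\le\theta<\lambda/2$. Lemma~\ref{lem:proj} now shows that w.h.p.\ $\widehat L=L$, and that
\[
\frac1n\sum_u\|y_u-t_{\sigma_u}\|^2=\|\Pih-\Pi\|_F^2=\OP(1/\log n). \qedhere
\]
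\end{proof}

\section{Future research}

Logarithmic degrees are used twice above: to absorb the factor $n$ in the trace, and to bound all the degrees from below at once. In sparser graphs, concentration can be restored by regularizing the vertices of unusual degree \cite{FO,LLV}. It would be interesting to know whether the encoding by matchings gives an equally short proof in that setting.

\end{document}
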